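\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hrt}{\mathbb{J}}
\newcommand{\Hrate}{\mathbb{H}_{\textup{rate}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\title{\LARGE\bf Return Time Entropy as a Mutual Information:\\
A Short Proof of the Entropy Rate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The return time entropy of a Markov chain measures how hard it is to
predict when a patrolling robot will come back to a location. Duan,
George, and Bullo proved that, on a graph with $n$ nodes and unitary
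travel times, it lies between the entropy rate and $n$ times the entropy
rate. Their two bounds have separate proofs, one based on the
Ekroot--Cover theorem on Markov trajectories and the other on a termwise
estimate of an infinite series.

This paper obtains both bounds from a single identity, which is proved by
one subtraction: the contribution of a node to the return time entropy is
the mutual information between the first step of the walk and the hitting
time of that node, given the starting point. The identity also settles
both equality cases, improves the lower bound, and extends the theorem to
graphs with arbitrary positive integer travel times.
\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
A robot that patrols a graph according to a Markov chain $P$ can be
unpredictable in two senses. An observer who follows the robot is unsure
of its next move, and this uncertainty is the entropy rate $\Hrate(P)$.
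An observer who waits at one node is unsure of the time between visits,
and the stationary average of this uncertainty is the return time entropy
$\Hrt(P)$. For $n$ nodes and unitary travel times, Duan \emph{et
al.}~\cite[Theorem~13]{DGB} proved that
\[
  \Hrate(P)\leq\Hrt(P)\leq n\Hrate(P).
\]
These bounds compare an infinite series, for which no general closed form
is available, with an explicit finite sum. Our aim is a proof that takes
a few lines and accounts for both bounds at once.

\paragraph*{Literature review}
Ekroot and Cover~\cite{EC} showed that the random trajectory from a node
$j$ back to itself has entropy $\Hrate(P)/\pi_j$, where $\bm{\pi}$ is the
stationary distribution. This formula is a relative of Abramov's formula
for induced transformations~\cite{Abramov}. Kafsi \emph{et
al.}~\cite{KGT} and Choi~\cite{Choi} studied trajectory entropies
further. Duan \emph{et al.}~\cite{DGB} introduced the return time
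entropy; see~\cite{DB} for a survey and John \emph{et al.}~\cite{JDMB}
for a version for lifted chains. The only proof of the two-sided bound
that we know of is the original one. For the upper bound, it groups the
return trajectories by length and invokes~\cite{EC}. For the lower bound,
it expands the hitting probabilities over paths, applies Jensen's
inequality to each term of the entropy series, and multiplies the
resulting matrix inequality by $\bm{\pi}^\top$.

We retain one device from these works: condition on the first step, and
let stationarity cancel the unknown terms. This is the classical way to
show that the mean return time is $1/\pi_j$; see~\cite{KS}
or~\cite[Section~III-A]{DB}. It is applied to trajectory entropies
in~\cite{EC} and, as an inequality, to hitting time entropies
in~\cite[Eq.~(22)]{DGB}. Compared with~\cite{DGB}, we do not estimate the
remainder in that step but identify it as a mutual information. The two
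bounds then become the two elementary bounds on a mutual information, so
that neither the trajectory entropies nor the series estimate is needed.

\paragraph*{Contributions}
This paper makes three contributions. First, we express the return time
entropy as a sum of $n$ mutual informations and deduce
\cite[Theorem~13]{DGB} in full, using only the Markov property and the
basic rules of entropy. Second, we recover the equality cases
\cite[Lemmas~16(ii) and~18(ii)]{DGB} and add an explicit nonnegative term
to the lower bound. Third, we remove the assumption of unitary travel
times.

\paragraph*{Paper organization}
Section~\ref{sec:formulation} fixes the model.
Section~\ref{sec:relations} contains the proof and the equality cases.
Section~\ref{sec:travel} treats general travel times, and
Section~\ref{sec:conclusion} offers closing comments.

\subsection*{Notation and useful lemmas}
Logarithms are natural, $0\log0=0$, and $\mathbf{1}_{\{\cdot\}}$ is an
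indicator. For discrete random variables of finite entropy, the
conditional mutual information is
\begin{align*}
  \II(A;B\,|\,C)&=\HH(A\,|\,C)-\HH(A\,|\,B,C)\\
                &=\HH(B\,|\,C)-\HH(B\,|\,A,C).
\end{align*}
We use the chain rule, the fact that conditioning does not increase
entropy, and the resulting subadditivity of entropy~\cite[Chapter~2]{CT}.
The next two facts are also standard, and we include their proofs.

\begin{lemma}(Elementary bounds on mutual information)\label{lem:mi}
Let $A,B,C$ have finite entropy. If $Z$ is a function of $A$ and also a
function of $B$, then
\[
  \HH(Z\,|\,C)\leq\II(A;B\,|\,C)\leq\HH(A\,|\,C).
\]
\end{lemma}
\begin{proof}
Subtract from $\HH(A\,|\,C)$ each member of
\[
  0\leq\HH(A\,|\,B,C)\leq\HH(A\,|\,Z,C)=\HH(A\,|\,C)-\HH(Z\,|\,C).
  \qedhere
\]
\end{proof}

\begin{lemma}(Finite mean implies finite entropy)\label{lem:finite}
If $Y$ takes positive integer values, then $\HH(Y)\leq\E[Y]+1$.
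\end{lemma}
\begin{proof}
The bound $\log x\leq x$ at $x=e^{-k}/q$ gives $-q\log q\leq kq+e^{-k}$.
Take $q=\PP(Y=k)$ and sum over $k\geq1$.
\end{proof}

\section{Problem formulation}\label{sec:formulation}
Let $\mathcal{G}$ be a strongly connected directed graph on
$\{1,\dots,n\}$, possibly with self-loops, in which each edge $(i,j)$
carries a positive integer travel time $w_{ij}$. The travel times are
\emph{unitary} if they all equal $1$. Throughout, $P=\{p_{ij}\}$ is a
row-stochastic matrix whose positive entries correspond exactly to the
edges of $\mathcal{G}$. It is therefore irreducible and has a unique
stationary distribution $\bm{\pi}>0$. This setting includes every matrix
in the sets $\mathcal{P}^{\epsilon}_{\mathcal{G},\bm{\pi}}$
of~\cite{DGB}, where one also requires $p_{ij}\geq\epsilon>0$ on the
edges. We assume neither aperiodicity nor reversibility.

\subsection{Hitting times of the stationary walk}
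Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$ and
initial distribution $\bm{\pi}$. For a node $j$, put
\[
  K_j=\min\{k\geq1: X_k=j\},\qquad
  \tau_j=\sum_{k=1}^{K_j}w_{X_{k-1}X_k}.
\]
The \emph{hitting time} $T_{ij}$ has the law of $\tau_j$ given $X_0=i$,
and $T_{jj}$ is the \emph{return time} of $j$.

By irreducibility there is $\delta>0$ such that, from any node, the walk
visits $j$ during the next $n$ steps with probability at least $\delta$.
Hence $\PP(K_j>mn\,|\,X_0=i)\leq(1-\delta)^m$. All the variables $T_{ij}$
and $\tau_j$ thus have finite mean and, by Lemma~\ref{lem:finite}, finite
entropy.

\subsection{The two entropies}
\begin{definition}(Return time entropy and entropy rate)
The \emph{return time entropy}~\cite{DGB} and the \emph{entropy rate} of
$P$ are
\begin{align*}
  \Hrt(P)&=\sum_{j=1}^n\pi_j\HH(T_{jj}),\\
  \Hrate(P)&=-\sum_{i,j=1}^n\pi_ip_{ij}\log p_{ij}=\HH(X_1\,|\,X_0).
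\end{align*}
\end{definition}

\section{Relations with the entropy rate}\label{sec:relations}

\subsection{Both bounds from one identity}

\begin{theorem}(Entropy rate bounds for unitary travel times
\cite[Theorem~13]{DGB})\label{thm:main}
If the travel times are unitary, then
\begin{equation}\label{eq:main}
  \Hrate(P)\leq\Hrt(P)\leq n\Hrate(P).
\end{equation}
\end{theorem}

The proof rests on computing how much the first step reveals about the
hitting time of a node.

\begin{lemma}(Return time entropy as a mutual information)
\label{lem:identity}
For any travel times and every node $j$,
\begin{equation}\label{eq:identity}
  \pi_j\HH(T_{jj})=\II(X_1;\tau_j\,|\,X_0).
\end{equation}
\end{lemma}
\begin{proof}
Condition on $X_0=i$ and $X_1=k$. If $k=j$, then $\tau_j$ is constant. If
$k\neq j$, then by the Markov property $\tau_j$ has the law of
$w_{ik}+T_{kj}$, whose entropy is $\HH(T_{kj})$. Since $X_0$ and $X_1$
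both have law $\bm{\pi}$,
\begin{align*}
  \HH(\tau_j\,|\,X_0)&=\sum\nolimits_{k}\pi_k\HH(T_{kj}),\\
  \HH(\tau_j\,|\,X_0,X_1)&=\sum\nolimits_{k\neq j}\pi_k\HH(T_{kj}).
\end{align*}
All terms are finite, and subtracting gives~\eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The indicator $Z_j=\mathbf{1}_{\{X_1=j\}}=\mathbf{1}_{\{\tau_j=1\}}$ is a
function of $X_1$ and also a function of $\tau_j$. By
Lemmas~\ref{lem:mi} and~\ref{lem:identity},
\begin{equation}\label{eq:node}
  \HH(Z_j\,|\,X_0)\leq\pi_j\HH(T_{jj})\leq\HH(X_1\,|\,X_0).
\end{equation}
Sum over $j$. Since $Z_1,\dots,Z_n$ determine $X_1$, subadditivity gives
$\sum_j\HH(Z_j\,|\,X_0)\geq\HH(X_1\,|\,X_0)$, and \eqref{eq:main}
follows.
\end{proof}

The theorem is now proved. The remainder of the paper draws further
consequences from~\eqref{eq:identity}.

\subsection{Cases of equality}
A \emph{first passage path} from $i$ to $j$ is a walk in $\mathcal{G}$
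with at least one edge that starts at $i$, ends at $j$, and has no
intermediate node equal to $j$. When $i=j$ it is a \emph{first return
path}. Its \emph{length} is the sum of the travel times along it.

\begin{lemma}(Improved lower bound and equality cases)\label{lem:equality}
Let the travel times be unitary. Then
\begin{enumerate}
\item the return time entropy satisfies
\begin{equation}\label{eq:improved}
  \Hrt(P)\geq\Hrate(P)+\sum_{i,j}\pi_i\,\phi(1-p_{ij}),
\end{equation}
where $\phi(x)=-x\log x$;
\item $\Hrt(P)=\Hrate(P)$ exactly when $P$ is a permutation matrix;
\item $\Hrt(P)=n\Hrate(P)$ exactly when no node has two distinct first
return paths of equal length.
\end{enumerate}
\end{lemma}
\begin{proof}
Regarding (i), sum the left inequality in~\eqref{eq:node} over $j$ and use
\[
  \HH(Z_j\,|\,X_0)=\sum\nolimits_i\pi_i
  \big(\phi(p_{ij})+\phi(1-p_{ij})\big).
\]

Regarding (ii), $\phi$ is positive on $(0,1)$, so by (i) equality forces
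every $p_{ij}$ to be $0$ or $1$. An irreducible stochastic matrix with
such entries is a permutation matrix. Conversely, both entropies vanish
for a permutation matrix.

Regarding (iii), identity~\eqref{eq:identity} gives
\begin{equation}\label{eq:gap}
  n\Hrate(P)-\Hrt(P)=\sum_{j=1}^n\HH(X_1\,|\,X_0,\tau_j).
\end{equation}
The right side is positive exactly when, for some $i$ and $j$, two first
passage paths from $i$ to $j$ have equal length and different first
edges. Such a pair yields two distinct first return paths at $j$ of equal
length: if $i\neq j$, prefix both with the same simple path from $j$ to
$i$. Conversely, given two distinct first return paths at $j$ of equal
length, neither is an initial segment of the other, and deleting their
common initial edges leaves such a pair.
\end{proof}

\begin{remark}(Maximizers and sharpness)
The condition in (iii) involves only $\mathcal{G}$. When it holds, $\Hrt$
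and $\Hrate$ therefore have the same maximizers over
$\mathcal{P}^{\epsilon}_{\mathcal{G},\bm{\pi}}$, as observed
in~\cite{DGB}. The bound~\eqref{eq:improved} is attained when every row
of $P$ equals $\bm{\pi}^\top$. Indeed, $T_{jj}$ is then geometric, and
$\pi_j\HH(T_{jj})=\phi(\pi_j)+\phi(1-\pi_j)$.
\end{remark}

\section{Graphs with general travel times}\label{sec:travel}
The return time entropy is defined in~\cite{DGB} for general travel
times, but it is compared with the entropy rate only for unitary ones.
The argument given there for the upper bound carries over unchanged. For
the lower bound there is an obstacle: a detour to $j$ may take exactly as
long as the direct edge, so that $\tau_j$ need not reveal whether
$X_1=j$. We avoid it by examining the outgoing edges from shortest to
longest. The entropy rate is still measured per transition.

\begin{theorem}(Entropy rate bounds for general travel times)
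\label{thm:travel}
The bounds~\eqref{eq:main} hold for all positive integer travel times.
\end{theorem}
\begin{proof}
Equation~\eqref{eq:gap} uses only Lemma~\ref{lem:identity}, and it gives
the upper bound.

For the lower bound, fix $i$, condition on $X_0=i$, and write $\HH_i$ and
$\II_i$ for entropy and mutual information under this conditioning. Label
the nodes so that the out-neighbors of $i$ are $1,\dots,d$, with
$w_{i1}\leq\dots\leq w_{id}$. For $j\leq d$, put
$Z_j=\mathbf{1}_{\{X_1=j\}}$ and $Z_{<j}=(Z_1,\dots,Z_{j-1})$.

If $X_1=j$, then $\tau_j=w_{ij}$. If $X_1=k>j$, then
$\tau_j>w_{ik}\geq w_{ij}$. Since $Z_{<j}$ tells whether $X_1<j$, the
pair $(Z_{<j},\tau_j)$ determines $Z_j$. Consequently,
\begin{align*}
  \HH_i(Z_j\,|\,Z_{<j})&=\II_i(Z_j;\tau_j\,|\,Z_{<j})\\
  &=\HH_i(\tau_j\,|\,Z_{<j})-\HH_i(\tau_j\,|\,Z_{<j},Z_j)\\
  &\leq\HH_i(\tau_j)-\HH_i(\tau_j\,|\,X_1)=\II_i(X_1;\tau_j),
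\end{align*}
because conditioning does not increase entropy and $(Z_{<j},Z_j)$ is a
function of $X_1$. By the chain rule, the left sides sum over $j\leq d$
to $\HH_i(X_1)$. Mutual information is nonnegative, so
\[
  \HH_i(X_1)\leq\sum_{j=1}^n\II_i(X_1;\tau_j).
\]
This inequality does not depend on the labeling. Multiply it by $\pi_i$,
sum over $i$, and apply Lemma~\ref{lem:identity}.
\end{proof}

The proof of Lemma~\ref{lem:equality}(iii) is valid for general travel
times as written. Lemma~\ref{lem:equality}(ii) does not extend, as the
second example below shows.

\begin{examples}(Both bounds are attained with positive entropy)
\begin{enumerate}
\item (Directed ring with one self-loop) Take a directed ring on $n\geq2$
nodes with unitary travel times, and add a self-loop at node $1$. Node
$1$ has two first return paths, of lengths $1$ and $n$. Every other node
has exactly one of each length $n,n+1,\dots$. Hence
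$\Hrt(P)=n\Hrate(P)>0$.

\item (A detour as fast as the direct edge) Take three nodes and four
edges, with $w_{12}=w_{23}=w_{31}=1$ and $w_{13}=2$, and let
$p_{12}=p\in(0,1)$. Then $T_{11}=T_{33}=3$, while $T_{22}/3$ is geometric
with parameter $p$ and has entropy $(\phi(p)+\phi(1-p))/p$. Since
$\pi_2=p\pi_1$,
\[
  \Hrt(P)=\pi_1\big(\phi(p)+\phi(1-p)\big)=\Hrate(P)>0.
\]
\end{enumerate}
\end{examples}

\section{Conclusion}\label{sec:conclusion}
We showed that $\pi_j\HH(T_{jj})$ is the information that the hitting
time of $j$ carries about the next move of the walk, given its current
position. No single hitting time carries more than the entropy of that
move, which gives the upper bound. The amounts carried by the $n$ hitting
times add up to at least that entropy, which gives the lower bound. Both
statements remain true with travel times.

Two questions are left open here. The first is to characterize the
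weighted graphs and chains that attain the lower bound in
Theorem~\ref{thm:travel}. The second is to find a useful analogue
of~\eqref{eq:identity} for the lifted chains of~\cite{JDMB}, in which
several states represent the same location.

\end{document}
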